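# A Direct Proof of the Two Ellipsoids Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Two Ellipsoids SVM of Czarnecki and Tabor rests on the following theorem. For symmetric positive definite matrices $S_+$ and $S_-$, the algebraic sum of their open unit Mahalanobis balls lies between the Mahalanobis balls of $S_++S_-$ of radii $1$ and $\sqrt2$, and in general neither radius can be improved. We prove the whole statement using one linear substitution and one expansion of a sum of two squares. The argument needs no minimization lemma, support functions, separation theorem or matrix square roots. The inclusions and the underlying algebra are classical, and our contribution is the shorter route.

*Keywords:* Mahalanobis distance, Minkowski sum, ellipsoidal approximation, Support Vector Machines

## 1. Introduction

Large margin classifiers separate two classes after thickening each of them by a ball. When the classes differ in shape, it is reasonable to give each one the ellipsoid determined by its own covariance, as in the Maxi-Min Margin Machine [1]. Czarnecki and Tabor [2] reduced separation with two such margins to separation with their algebraic (Minkowski) sum. This sum is usually not an ellipsoid, so it has to be approximated before a standard SVM solver can be used. Their main result [2, Theorem 2] says that, for positive definite covariances, the ellipsoid of the summed covariance is accurate up to the factor $\sqrt2$, and that the bounds are in general sharp.

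In this paper we give a direct proof of that theorem, in three steps:

1. write a point as $x=(S_++S_-)w$, which already displays the decomposition $x=S_+w+S_-w$ needed for the inner inclusion,
2. expand the squared distance from any other decomposition to this one, which gives the outer inclusion,
3. add two round balls, which shows that both constants are optimal.

The proof is simpler than the earlier ones in the following respects (see Section 4):

- unlike the original proof, it introduces no norms defined by infima, solves no minimization problem and uses no identity between inverse matrices,
- unlike the proof by support functions, which is the shortest earlier one we know, it uses no convex duality, and not even the convexity or openness of the sum,
- the only fact about quadratic forms needed for the inclusions is $z^TS_\pm z\ge0$.

Both inclusions can be obtained from work much older than [2]. The outer one is the case $\beta=1$ of the bounding ellipsoid with matrix $(1+\beta^{-1})S_++(1+\beta)S_-$, well known in control theory [3, 4]. The inner one says that Firey's $2$-sum [5] of two centered ellipsoids lies in their Minkowski sum. Halder [6, Sections II and III] presents both facts by means of support functions.

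The closest relatives of our argument come from matrix analysis. Marcus [7, Theorem 2] proved, for positive definite $S_\pm$, that
$$(y+z)^T(S_++S_-)^{-1}(y+z)\le y^TS_+^{-1}y+z^TS_-^{-1}z. \tag{1.1}$$
In the theory of parallel addition of Anderson and Duffin [8], the splitting in step 1 is the division of a current between two parallel branches, and it turns (1.1) into an equality. The same splitting is implicit in [2], as the minimizer supplied by Lemma 1 there. Step 2 is the familiar completion of the square behind these results. We claim neither idea as new. Our point is that in the variable $w$ they apply directly to the sets, so the rest of the earlier proofs can be dropped. None of the cited results is used in our proof.

Section 2 explains the meaning of the substitution, and Section 3 contains the complete proof. In Section 4 we compare it with the other approaches, and Section 5 sums up.

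## 2. Geometrical intuition

The gradient of $\frac12x^TS^{-1}x$ at the point $x=Sw$ equals $w$. Writing $x=Sw$ therefore labels $x$ by a normal vector to the level ellipsoid through $x$. With the label fixed, both the point $Sw$ and its squared Mahalanobis length $w^TSw$ are *linear* in $S$. Hence adding the matrices adds the points and also adds their squared lengths.

As an example, take a horizontal and a vertical ellipse,
$$S_+=\operatorname{diag}(4,1),\qquad S_-=\operatorname{diag}(1,4),\qquad S_++S_-=5I.$$
The point $x=(1.5,1.5)$ belongs to neither of them. With respect to $5I$ it has label $w=(0.3,0.3)$ and squared length $0.9$. It splits as
$$x=S_+w+S_-w=(1.2,\,0.3)+(0.3,\,1.2).$$
Each summand has squared length $0.45$ in its own metric, so $x$ lies in the sum of the two ellipses.

Adding points with a common normal is also how the boundary of a Minkowski sum is parametrized, see Chirikjian and Shiffman [9, Theorem 1.1]. There each summand is rescaled to reach the boundary of its ellipsoid. We leave out the rescaling, which keeps the map $w\mapsto x$ linear and evidently onto.

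## 3. Theory

Let $E=\mathbb R^d$, $d\ge1$. For a symmetric positive definite matrix $S$ and $r>0$, the open Mahalanobis ball is
$$B_S(0,r):=\{x\in E: x^TS^{-1}x<r^2\}.$$
Substituting $x=Sw$, we get
$$B_S(0,r)=\{Sw: w\in E,\ w^TSw<r^2\}. \tag{3.1}$$
This is all the preparation we need.

**Theorem 1** ([2, Theorem 2])**.** *Let $S_+$ and $S_-$ be symmetric positive definite $d\times d$ matrices. Put $S_0=S_++S_-$ and $B=B_{S_+}(0,1)+B_{S_-}(0,1)$. Then*
$$B_{S_0}(0,1)\subset B\subset B_{S_0}(0,\sqrt2). \tag{3.2}$$
*In every dimension $d\ge1$, the radii $1$ and $\sqrt2$ are the best constants valid for all pairs $S_+,S_-$, even if only commuting pairs are allowed.*

**Proof.** Let $x\in E$. As $S_0$ is positive definite, we can write $x=S_0w$.

If $x\in B_{S_0}(0,1)$, then $w^TS_+w+w^TS_-w=w^TS_0w<1$. Both terms on the left are nonnegative, so each is less than $1$. By (3.1), $x=S_+w+S_-w\in B$.

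If $x\in B$, then by (3.1) we have $x=S_+u+S_-v$ with $u^TS_+u<1$ and $v^TS_-v<1$. Since $S_+u+S_-v=S_0w$,
$$
\begin{aligned}
0&\le(u-w)^TS_+(u-w)+(v-w)^TS_-(v-w)\\
&=u^TS_+u+v^TS_-v-2w^T(S_+u+S_-v)+w^TS_0w\;<\;2-w^TS_0w.
\end{aligned}
$$
Thus $w^TS_0w<2$, that is, $x\in B_{S_0}(0,\sqrt2)$.

For optimality, take $S_+=a^2I$ and $S_-=b^2I$, where $a,b>0$ and $a^2+b^2=1$. Then $S_0=I$, and $B$ is the sum of the Euclidean balls of radii $a$ and $b$, so $B=B_{S_0}(0,a+b)$. The radius $a+b$ equals $\sqrt2$ when $a=b$ and tends to $1$ as $b\to0$. $\square$

The planar example in [2] has the additional feature that one pair of matrices can test both constants at once. To obtain this too, it is enough to choose $a$ and $b$ separately on each axis.

**Example 1.** Let $d\ge2$, $r>1$ and $0<R<\sqrt2$. Choose $a_i,b_i>0$ with $a_i^2+b_i^2=1$ for $i=1,\dots,d$, such that $a_1+b_1<r$ and $a_2=b_2$. Put
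$$S_+=\operatorname{diag}(a_1^2,\dots,a_d^2),\qquad S_-=\operatorname{diag}(b_1^2,\dots,b_d^2),$$
so that $S_0=I$, and let $e_1,\dots,e_d$ be the standard basis.

Every point of $B$ has first coordinate smaller than $a_1+b_1$. Hence $(a_1+b_1)e_1$ belongs to $B_{S_0}(0,r)$ but not to $B$. On the other hand $R/2<a_2=b_2$, so $Re_2=\frac R2e_2+\frac R2e_2$ belongs to $B$ but not to $B_{S_0}(0,R)$. For this commuting pair both $B_{S_0}(0,r)\subset B$ and $B\subset B_{S_0}(0,R)$ fail.

**Remark 1.** The proof of Theorem 1 uses finite dimension only to know that $S_+$, $S_-$ and $S_0$ are invertible. With $y^Tz$ read as the inner product, it therefore applies unchanged to bounded self-adjoint operators $S_\pm\ge\varepsilon I$, $\varepsilon>0$, on any nonzero real Hilbert space. This covers regularized covariances in a kernel feature space.

## 4. Evaluation

Any proof can be made short by quoting enough, so we compare the arguments by what has to be established when each is written out from the definition of $B_S(0,r)$. We know three other routes to (3.2).

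*Minimization.* In [2] the norm with unit ball $B$ is expressed as an infimum over decompositions $x=y+z$. Its square is compared with the infimum of the right-hand side of (1.1), which is then computed by a lemma on quadratic functions and simplified by a matrix identity. Citing [7, 8] would replace this computation by a result equivalent to it.

*Support functions.* For $h_K(w)=\sup_{x\in K}w^Tx$, one shows that $h_{B_S(0,r)}(w)=r\sqrt{w^TSw}$ and $h_{K+L}=h_K+h_L$. The scalar inequalities
$$\sqrt{s+t}\le\sqrt s+\sqrt t\le\sqrt{2(s+t)}\qquad(s,t\ge0)$$
then order the three support functions. To deduce the inner inclusion, one notes that $B$ is open and convex and applies the separation theorem.

*Factorization.* One can borrow a standard device from the theory of operator ranges [10]. The map $T(y,z)=S_+^{1/2}y+S_-^{1/2}z$ sends the product of two Euclidean unit balls onto $B$. This product lies between the balls of radii $1$ and $\sqrt2$ in $E\times E$. Since $TT^*=S_0$, polar decomposition identifies the images of those balls with the two ellipsoids in (3.2).

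**Table 1:** What each proof of (3.2) has to supply.

| proof | auxiliary objects | facts to be proved or quoted |
|---|---|---|
| minimization | two norms defined by infima | formula for the norm of $B$, comparison of the norms, minimization lemma, identity for inverses |
| support functions | three support functions | formula for an ellipsoid, additivity, scalar inequalities, openness and convexity of $B$, separation theorem |
| factorization | product space, the map $T$ | existence of matrix square roots, polar decomposition, comparison of balls in the product |
| this paper | the vector $w=S_0^{-1}x$ | substitution (3.1), one expansion of two squares |

If the calculus of support functions is taken for granted, the second route also fits in a few lines. Our proof has about that length with nothing quoted. It is also constructive: the linear maps $x\mapsto S_\pm S_0^{-1}x$ split every point of the inner ellipsoid into the required summands.

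## 5. Conclusions

We have proved the two ellipsoids theorem in full, for open balls of arbitrary symmetric positive definite matrices and with optimality of both constants in every dimension. Once an ellipsoid is described by the points $Sw$, the inner inclusion reduces to the distributive law and the outer one to the nonnegativity of two squares. Sharpness is already visible for round balls.
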